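# The dimension of the hypothesis space in moving least-square learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the hypothesis space of the moving least-square (MLS) method can be. The inputs lie in a cube of $\mathbb R^n$, the weight function has finite range and is bounded below near the diagonal, and the scaling parameter tends to zero. For integers $0\le\beta<s$, the least dimension with which MLS can learn $C^s$ regression functions at the minimax $L^2$ rate, uniformly over $C^\beta$ input densities bounded away from zero, is
$$\binom{n+s-\beta-1}{n}+\beta .$$
The lower bound covers every space of continuous functions. The matching example is a polynomial space with specially constructed weights. For sufficiently smooth densities and regression functions, the best order of accuracy of a $d$-dimensional space is $d+\frac12$, whatever the value of $n$. If the inputs are known to be uniform, a three-dimensional space depending on $s$ suffices.

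*Keywords:* Learning theory; Moving least-square method; Hypothesis space; Lower bound; Saturation

## 1. Introduction

Wang, Xiang and Zhou [17] studied the moving least-square method (MLS) as a learning algorithm with a general finite dimensional hypothesis space. They argued that this space may be very simple, because the moving weights supply the ability to learn. They bounded the total error in two cases: when the space contains the regression function, and when it is one-dimensional. The general approximation error was left open. Here we ask how much a space of a given dimension can learn when both the space and the weights are chosen as well as possible.

Let $X=[1,2]^n$. Let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. A *hypothesis space* is a nonzero finite dimensional subspace $\mathcal H$ of $C(X)$. We write $\Pi_k$ for the polynomials of degree at most $k$, and $\ell(u)$ for the first coordinate of $u\in\mathbb R^n$.

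**Definition 1.** A Borel function $\Phi:\mathbb R^n\times\mathbb R^n\to[0,1]$ is a *weight function of range* $R\ge1$ if, for some $c_\Phi>0$,
$$\Phi(x,t)\ge c_\Phi\ \text{ when }|x-t|\le1,\qquad \Phi(x,t)=0\ \text{ when }|x-t|>R. \tag{1.1}$$

The first condition is that of [17]. The second is added so that the scaling parameter measures the width of the window. No symmetry or translation invariance is required.

Given an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$ and $\sigma>0$, the MLS estimator is $f_{\mathbf z}(x)=f_{\mathbf z,\sigma,x}(x)$, where
$$f_{\mathbf z,\sigma,x}\in\arg\min_{f\in\mathcal H}\ \sum_{i=1}^m\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)(f(x_i)-y_i)^2. \tag{1.2}$$
Ties may be broken by any measurable rule that uses only $x$ and the pairs with $|x_i-x|\le R\sigma$.

Fix $M\ge2$, and let $\|f\|_{C^j}=\max_{|\alpha|\le j}\sup_X|\partial^\alpha f|$.

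**Definition 2.** For integers $s\ge1$ and $\beta\ge0$, the class $\mathcal P(s,\beta)$ consists of the measures $\rho$ such that $|y|\le M$ almost surely, $\|f_\rho\|_{C^s}\le M$, and $\rho_X$ has a density $g\ge1/M$ with $\|g\|_{C^\beta}\le M$.

We call $\varepsilon_m(a)=m^{-a/(2a+n)}$ the rate of *order* $a$. The minimax rate for $C^s$ functions is $\varepsilon_m(s)$, and it is classically attained with $\mathcal H=\Pi_{s-1}$ [13]. Throughout the paper,
$$r=s-1,\qquad k=\max\{0,r-\beta\},\qquad D_e=\binom{n+k}{n}+\Big\lfloor\frac{r-k}{e}\Big\rfloor\quad(e=1,2). \tag{1.3}$$

Our first result is a lower bound. Its constant does not depend on $\mathcal H$, so the space may even change with $m$.

**Theorem 1.** *There is $c>0$, depending only on $n,s,\beta,R,c_\Phi$, such that the following holds for every hypothesis space $\mathcal H$, every weight function satisfying (1.1), every $m\ge1$ and every $0<\sigma\le1/(8R)$.*

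(a) *If $\dim\mathcal H<D_1$, then some $\rho\in\mathcal P(s,\beta)$ with $f_\rho\in\Pi_{s-1}$ satisfies*
$$\operatorname{Prob}\Big\{\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\ge c\,\varepsilon_m(s-\tfrac12)\Big\}\ge c .$$

(b) *If $\dim\mathcal H<D_2$, the same holds with $\varepsilon_m(s-1)$, even when the error is integrated only over the interior cube $[\frac98,\frac54]^n$.*

To show that $D_1$ is the exact threshold, we use the spaces
$$\mathcal H_{k,q}=\Pi_k+\operatorname{span}\{\ell^{k+1},\dots,\ell^q\},\qquad q\ge k.$$
Above degree $k$, they contain only powers of the first coordinate.

**Theorem 2.** (a) *For $\mathcal H=\mathcal H_{k,r}$, which has dimension $D_1$, there are a weight function of range $\sqrt n$, a sequence $\sigma(m)\to0$ and a constant $C$ with the following property. For $0<\delta<1$, $m\ge m_0(\delta)$ and every $\rho\in\mathcal P(s,\beta)$, with confidence $1-\delta$,*
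$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}\le C\sqrt{\log(4/\delta)}\;\varepsilon_m(s). \tag{1.4}$$

(b) *If $k<r$, the same holds for $\mathcal H_{k,r-1}$, which has dimension $D_1-1$, with $\varepsilon_m(s-\frac12)$ in place of $\varepsilon_m(s)$.*

Say that a scheme *attains* a rate on a class if, for each $\delta$ and all large $m$, its error is at most $C_\delta$ times that rate with confidence $1-\delta$, uniformly over the class.

**Corollary 1.** *Consider MLS schemes with a weight function of finite range and $\sigma(m)\to0$.*

(a) *The least dimension with which such a scheme attains $\varepsilon_m(s)$ on $\mathcal P(s,\beta)$ is $\binom{n+s-\beta-1}{n}+\beta$ when $\beta<s$, and $s$ when $\beta\ge s$.*

(b) *If $s\ge d+1$ and $\beta\ge d$, the best rate attainable on $\mathcal P(s,\beta)$ with $\dim\mathcal H=d$ is $\varepsilon_m(d+\frac12)$.*

Thus each derivative of the density, up to order $s-1$, allows all monomials of one degree to be replaced by a single function. For $n=10$ and $s=4$, the least dimensions for $\beta=0,1,2,3$ are $286$, $67$, $13$ and $4$.

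The growth of the threshold with $s$ is caused by uncertainty about $\rho_X$, as the next example shows.

**Theorem 3.** *For each $s\ge2$ there are a three-dimensional space $\mathcal H\subset C^1(X)$, a weight function of range $\sqrt n$ and a sequence $\sigma(m)\to0$ such that the conclusion of Theorem 2(a) holds for all $\rho\in\mathcal P(s,0)$ with uniform marginal.*

**Remark 1.** These examples satisfy the hypotheses of [17]. Our marginals obey condition $L_\tau$ with $\tau=n$: small balls of radius $t$ centered in $X$ have mass at least $ct^n$. The norming condition with exponent $\zeta$ asks that each such ball contain a fixed number of points of $X$, separated by a multiple of $t$, at which the values of every $h\in\mathcal H$ have Euclidean norm at least $ct^\zeta\|h\|_{C(X)}$. For $\mathcal H_{k,q}\subset\Pi_q$, a scaled tensor grid gives $\zeta=\max\{q,1\}$. The space in Theorem 3 has $\zeta=3/2$.

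Work following [17] sharpened the sample error [16] and allowed dependent samples [7]. Polynomial MLS on random noiseless data is analyzed in [14]. The effects of the design density and of the boundary on local constant and local linear fits are classical; see [4]. For smooth univariate models, the dependence of the bias on the local basis or on the number of parameters is studied in [3,9]. A reduced space for MLS on spheres is given in [8].

The closest construction to ours is the local radial regression of Cao, Okuno, Nakagawa and Shimodaira [1], which builds on [11]. It fits about $s/2$ even powers of $|u-x|$. It reaches the optimal pointwise rate at an interior point when the density is as smooth as the target. Its model changes with $x$, so it is not a fixed space of that dimension in (1.2). Our Lemma 4 shares its idea of extrapolating in a single scale variable. We know of no earlier lower bound over all hypothesis spaces, and of no earlier determination of the trade-off in Corollary 1.

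## 2. Error decomposition and a local determinant

As in [17], let $f_{\mathcal H,\sigma,x}$ minimize $\int\Phi(x/\sigma,u/\sigma)(f(u)-y)^2\,d\rho(u,y)$ over $\mathcal H$, and put $f_{\mathcal H}(x)=f_{\mathcal H,\sigma,x}(x)$. For upper bounds we split $f_{\mathbf z}-f_\rho$ into the sample error $f_{\mathbf z}-f_{\mathcal H}$ and the approximation error $f_{\mathcal H}-f_\rho$.

This splitting does not suit Theorem 1. For an arbitrary $\mathcal H$, the empirical Gram matrix need not be close to its mean. We use a determinant instead.

Fix $x$ and $\sigma$. The *local form* of a function $f$ on $X$ is $v\mapsto f(x+\sigma v)$. Let $\mathcal H_x$ consist of the local forms of the elements of $\mathcal H$. Let $\mu$ be a finite measure with finite support in $(X-x)/\sigma$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. Define
$$\Gamma=\sup\{h(0)^2:\ h\in\mathcal H_x,\ \|h\|\le1\}\in[0,\infty].$$

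Suppose that $\Gamma<\infty$. Let $V$ be the image of $\mathcal H_x$ in $L^2(\mu)$, and let $P$ be the orthogonal projection onto $V$. There is $K\in V$ with $\|K\|^2=\Gamma$ and $h(0)=\langle K,h\rangle$ for all $h\in\mathcal H_x$. For a function $G$ on the support of $\mu$, define $A_G:V\to V$ by $A_Gh=P(Gh)$. Using an orthonormal basis of $V$, set
$$\Delta(G,F)=\det\begin{pmatrix}A_G&P(GF)\\ K^{T}&F(0)\end{pmatrix}.$$

**Lemma 1.** (a) *$\Delta$ is linear in $F$. As a polynomial in the values of $G$, it is homogeneous of degree $\dim V$ and affine in each value separately.*

(b) *If $G\ge0$ and $h\in\mathcal H_x$ minimizes $\int G(h-F)^2d\mu$, then $\Delta(G,F)=\det(A_G)\,(F(0)-h(0))$.*

(c) *If $|\psi|\le1$ on the support of $\mu$ and $|t|<1$, then*
$$-\frac{\Delta(1+t\psi,F)}{\det(\mathrm{Id}+tA_\psi)}=\langle K,F\rangle-F(0)+\sum_{i\ge0}(-1)^it^{i+1}\big\langle K,A_\psi^iP(\psi(F-PF))\big\rangle. \tag{2.1}$$

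**Proof.** The last column of the matrix is linear in $F$. The first $\dim V$ rows are linear in $G$, and each value of $G$ multiplies a matrix of rank at most one. This gives (a).

In (b), the normal equation reads $P(GF)=A_Gh$. A column operation therefore turns the last column into $(0,\,F(0)-\langle K,h\rangle)^T$.

For $G=1+t\psi$, the solution of the normal equation is
$$h=PF+t(\mathrm{Id}+tA_\psi)^{-1}P(\psi(F-PF)).$$
Since $\|A_\psi\|\le1$, part (b) and the Neumann series give (c). □

By (a), $\Delta$ commutes with expectation when the values of $G$ are independent. This is the principle behind determinantal averaging [2].

## 3. Bounding the MLS error from below

In this section $0<\sigma\le1/(8R)$, $e\in\{1,2\}$ and $\dim\mathcal H<D_e$. Constants depend only on $n,s,\beta,R,c_\Phi$. Put
$$N=m\sigma^n,\qquad S_1=\{x\in X:\ell(x)\le1+\sigma\},\qquad S_2=[\tfrac98,\tfrac54]^n,$$
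and let $|S_e|$ denote volume.

**Theorem 4.** *There are constants $N_0,c>0$ such that, if $N\ge N_0$, some $\rho\in\mathcal P(s,\beta)$ with $f_\rho\in\Pi_r$ and noiseless outputs satisfies*
$$\operatorname{Prob}\Big\{\int_{S_e}(f_{\mathbf z}-f_\rho)^2\,d\rho_X\ge c\,|S_e|\,\sigma^{2r}\Big\}\ge c .$$

We shall obtain samples from several densities by thinning one auxiliary sample. Let $U=(U_1,\dots,U_m)$ consist of independent uniform points of $X_0=\{u\in X:\ell(u)\le\frac32\}$. For $x\in S_e$, all points of $X$ within distance $R\sigma$ of $x$ lie in $X_0$. We apply Section 2 to
$$\mu=\frac1N\sum_{i=1}^m\Phi\Big(\frac x\sigma,\frac{U_i}\sigma\Big)\delta_{(U_i-x)/\sigma},$$
which is supported in $\mathbb B=\{|v|\le R\}$. For fixed $x$ and $\phi\ge0$,
$$\mathbb E\int\phi\,d\mu\le2\int_{\mathbb B\cap(X-x)/\sigma}\phi\,dv,\qquad \operatorname{Var}\int\phi\,d\mu\le\frac2N\int_{\mathbb B}\phi^2\,dv. \tag{3.1}$$
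The variance bound also holds for signed $\phi$. Let $|p|$ be the Euclidean norm of the coefficients of a polynomial $p$.

**Definition 3.** Given $\Lambda\ge1$ and a finite set $\Omega\subset\mathbb R^n$, the pair $(x,U)$ is *regular* if the following hold.

- **(R1)** $\mu(\mathbb B)\le\Lambda$ and $\Gamma\le\Lambda$.
- **(R2)** For some $\lambda\in(0,2]$, the function $\ell^e+\lambda$ is positive on the support of $\mu$, and $I=\int(\ell^e+\lambda)^{-1}d\mu$ satisfies $I\le\Lambda$ and $\lambda I\Gamma\le\frac12$.
- **(R3)** For each $p\in\Pi_k$ with $|p|=1$, there is a linear combination $\eta$ of the functions $\cos(\xi\cdot v)$ and $\sin(\xi\cdot v)$, $\xi\in\Omega$, whose coefficients have absolute sum at most $\Lambda$ and for which $\Gamma\|1-p\eta\|^2\le\frac1{16}$.

The proof of Theorem 4 rests on two lemmas. The first shows that regular pairs are frequent for every $\mathcal H$.

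**Lemma 2.** *There are $\Lambda,\Omega,N_0$ and $c_1>0$, depending only on $n,s,\beta,R,c_\Phi$, with the following property. If $N\ge N_0$ and $x$ is uniform on $S_e$ and independent of $U$, then $(x,U)$ is regular with probability at least $c_1$.*

**Proof.** *Step 1.* We first show that
$$\mathbb E\min\{\Gamma,N\}\le C_1, \tag{3.2}$$
using the exchangeability of leverages (compare [5]).

Let $E\subset X_0$ be a Borel set of diameter at most $\sigma$, and let $U_0$ be a further independent uniform point of $X_0$. Consider the orthogonal projection of $\mathbb R^{m+1}$ onto
$$\{(\mathbf 1_E(U_i)f(U_i))_{i=0}^m:f\in\mathcal H\}.$$
Its diagonal entries $\tau_i$ are exchangeable and have sum at most $D_1$. Hence $\mathbb E\tau_0\le D_1/(m+1)$.

If $U_0=x\in E$ and $\tau_0\le\frac12$, then every $f\in\mathcal H$ satisfies
$$f(x)^2\le2\tau_0\sum_{i=1}^m\mathbf 1_E(U_i)f(U_i)^2\le\frac{2\tau_0N}{c_\Phi}\|f(x+\sigma\cdot)\|^2 .$$
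So $\min\{\Gamma,N\}\le2\tau_0N/c_\Phi$, and this bound is trivial when $\tau_0>\frac12$. It follows that
$$\int_E\mathbb E_U\min\{\Gamma,N\}\,dx\le D_1\sigma^n/c_\Phi.$$
Covering $S_e$ by $C|S_e|\sigma^{-n}$ such sets proves (3.2).

*Step 2.* We choose $\lambda$, a constant $\Gamma_0$, and a law $\mathbb Q$ for $(x,U)$. We take $N_0>\Gamma_0$.

For $e=2$, let $\mathbb Q$ be the given law and $\Gamma_0=4C_1$. By (3.1), $\mathbb E(I\mid x)\le C_2\lambda^{-1/2}$. Each of the inequalities
$$\Gamma\le\Gamma_0,\qquad I\le4C_2\lambda^{-1/2}$$
fails with probability at most $\frac14$. For a small constant $\lambda$, they imply $\lambda I\Gamma\le\frac12$.

For $e=1$, the variable $\theta=(\ell(x)-1)/\sigma$ is uniform on $(0,1)$, and $\ell\ge-\theta$ on $(X-x)/\sigma$. Take $\lambda=2\theta$. Then (3.1) gives $\mathbb E(I\mid x)\le C_2\log(2/\theta)$. The function
$$\gamma(\theta)=\frac1{16C_2\,\theta\log(2/\theta)}$$
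is not integrable at $0$. We may therefore choose $\theta_0>0$ with $\int_{\theta_0}^1\gamma=4C_1$. Put $\Gamma_0=\max_{[\theta_0,1]}\gamma$.

Let $\mathbb Q$ have density $\gamma(\theta)\mathbf 1_{\{\theta\ge\theta_0\}}/(4C_1)$ with respect to the given law. This changes only the distribution of $x$. By (3.2) and Markov's inequality,
$$\mathbb Q\{\Gamma>\gamma(\theta)\}\le\frac{\mathbb E\min\{\Gamma,N\}}{4C_1}\le\frac14,\qquad \mathbb Q\{I>4C_2\log(2/\theta)\}\le\frac14 .$$
Outside these two events, $\lambda I\Gamma\le\frac12$.

In both cases, with $\mathbb Q$-probability at least $\frac12$, we have $\Gamma\le\Gamma_0$ and (R2) holds for a large constant $\Lambda$.

*Step 3.* Put $\epsilon_0=1/(48\Gamma_0)$. For $p\in\Pi_k$ with $|p|=1$, the function $p^2/(p^2+t)$ tends to $1$ in $L^2(\mathbb B)$ as $t\downarrow0$. Approximating $p/(p^2+t)$ uniformly on $\mathbb B$, we find a trigonometric polynomial $\eta$ with $\int_{\mathbb B}(1-p\eta)^2dv<\epsilon_0$. By compactness, finitely many $\eta$ serve all such $p$. Let $\Omega$ be the set of their frequencies.

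The constant $1$ and the functions $(1-p\eta)^2$ form a bounded subset of a fixed finite dimensional subspace of $C(\mathbb B)$. Apply Chebyshev's inequality and (3.1) to a basis of that subspace. If $N_0$ is large, then with probability at least $\frac34$ given $x$, the $\mu$-integrals of all these functions exceed their means by at most $\epsilon_0$. On this event $\mu(\mathbb B)\le C$, and each $p$ has an $\eta$ with $\|1-p\eta\|^2\le3\epsilon_0=1/(16\Gamma_0)$.

After enlarging $\Lambda$, the pair is regular with $\mathbb Q$-probability at least $\frac14$. The density of $\mathbb Q$ is bounded by a constant, so the lemma follows. □

The second lemma shows that a small space cannot cancel all the relevant terms of (2.1). Its last step adapts the Krylov subspace argument familiar from Gauss quadrature [6]. Write $A=A_{\ell^e}$, and let $0^\alpha$ denote the value of $v^\alpha$ at $0$.

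**Lemma 3.** *There is a constant $\kappa>0$ such that, for every regular pair, at least one of the following numbers has absolute value at least $\kappa$:*
$$\langle K,v^\alpha\rangle-0^\alpha,\qquad |\alpha|\le r; \tag{3.3}$$
$$\big\langle K,A^iP(\ell^e(v^\alpha-Pv^\alpha))\big\rangle,\qquad i\ge0,\quad e(i+1)+|\alpha|\le r; \tag{3.4}$$
$$\big\langle K,\eta\,(v^\alpha-Pv^\alpha)\big\rangle,\qquad \beta+|\alpha|\le r,\quad \eta\in\{\cos(\xi\cdot v),\sin(\xi\cdot v):\xi\in\Omega\}. \tag{3.5}$$

**Proof.** Suppose not. Then there is a sequence of regular pairs along which all these numbers tend to zero. The data $\mathcal H,\Phi,m,\sigma$ may vary along the sequence.

We claim that eventually $\|Pp\|\ge c$ for all $p\in\Pi_k$ with $|p|=1$. If $k=0$, this follows from $\langle K,P1\rangle\to1$ and (R1). If $k\ge1$, then $k=r-\beta$. Taking $\eta$ from (R3) and using (3.5), we get
$$1-o(1)=\langle K,1-p\eta\rangle+\langle K,\eta(p-Pp)\rangle+\langle K,\eta Pp\rangle\le\tfrac14+o(1)+\Lambda^{3/2}\|Pp\|,$$
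uniformly in $p$. This proves the claim.

Next, we have the identity
$$A^{i+1}Pv^\alpha=A^iP(\ell^ev^\alpha)-A^iP(\ell^e(v^\alpha-Pv^\alpha)).$$
By induction on $i$, using (3.3) and (3.4), it gives $\langle K,A^iPv^\alpha\rangle\to0$ whenever $1\le ei+|\alpha|\le r$. Also, the Cauchy–Schwarz inequality gives
$$\langle h,P1\rangle^2\le I\int(\ell^e+\lambda)h^2\,d\mu=I\big(\langle h,Ah\rangle+\lambda\|h\|^2\big),\qquad h\in V. \tag{3.6}$$

Pass to a subsequence on which $\dim V=d'$ is constant, and identify $V$ isometrically with $\mathbb R^{d'}$. The quantities $K$, $A$, $\lambda$, $I$ and $p_\alpha=Pv^\alpha$ for $|\alpha|\le r$ are bounded. We may assume that they converge, and we use the same letters for their limits. In the limit, the vectors $p_\alpha$ with $|\alpha|\le k$ are linearly independent, $\lambda I\|K\|^2\le\frac12$, the inequality between the outer terms of (3.6) holds, and
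$$\langle K,p_0\rangle=1,\qquad\langle K,A^ip_\alpha\rangle=0\quad\text{for }1\le ei+|\alpha|\le r. \tag{3.7}$$

For $j\le r$ put $W_j=\operatorname{span}\{A^ip_\alpha:ei+|\alpha|\le j\}$. The chain $W_k\subset W_{k+e}\subset\cdots$ starts in dimension at least $\binom{n+k}n$ and has $\lfloor(r-k)/e\rfloor$ steps. If every step were strict, we would have $d'\ge D_e$. Hence $W_j=W_{j+e}$ for some $j$ with $j+e\le r$. In particular, $AW_j\subset W_j$.

Let $h$ be the orthogonal projection of $K$ onto $W_j$. By (3.7),
$$\langle h,p_0\rangle=\langle K,p_0\rangle=1,\qquad\langle h,Ah\rangle=\langle K,Ah\rangle=0 .$$
Now (3.6) yields $1\le\lambda I\|h\|^2\le\frac12$, a contradiction. □

**Proof of Theorem 4.** *Step 1: a finite family of distributions.* Let $\phi_1,\dots,\phi_J$ be the functions
$$\ell(u),\qquad \ell(u)^2,\qquad\sigma^\beta\cos(\xi\cdot u/\sigma),\qquad\sigma^\beta\sin(\xi\cdot u/\sigma)\qquad(\xi\in\Omega),$$
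each with its mean over $X$ subtracted. Their $C^\beta$ norms are bounded by a constant. Define
$$g_\nu=1+c_0\sum_{j=1}^J\nu_j\phi_j\quad\big(\nu\in\{0,\dots,D_1\}^J\big),\qquad f_\alpha(u)=c_0u^\alpha\quad(|\alpha|\le r).$$
Choose $c_0>0$ so small that $\|g_\nu-1\|_{C^\beta}\le\frac12$ and $\|f_\alpha\|_{C^s}\le1$. With noiseless outputs, each *test pair* $(g_\nu,f_\alpha)$ defines a measure in $\mathcal P(s,\beta)$. The number of test pairs is a constant, and they do not depend on $(x,U)$. For functions $g,f$ on $X$, we write $\Delta(g,f)$ for the determinant of their local forms.

*Step 2: one determinant is large.* Fix a regular pair $(x,U)$, and define $\epsilon$ by
$$\max_{\nu,\alpha}|\Delta(g_\nu,f_\alpha)|=\epsilon\sigma^r.$$
Let $f(u)=(u-x)^\alpha$ with $|\alpha|\le r$. Its local form is $\sigma^{|\alpha|}v^\alpha$. By linearity, $|\Delta(g_\nu,f)|\le C\epsilon\sigma^r$ for all $\nu$ in the grid.

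The polynomial
$$(\nu_0,\nu)\mapsto\Delta\Big(\nu_0+c_0\sum_j\nu_j\phi_j,\ f\Big)$$
is homogeneous of degree less than $D_1$. Setting $\nu_0=1$ and interpolating on the grid shows that all its coefficients are at most $C\epsilon\sigma^r$ in absolute value. The same bound then holds for the coefficients of $t\mapsto\Delta(1+t\psi,f)$, whenever $\psi$ is a combination of $1,\phi_1,\dots,\phi_J$ with bounded coefficients.

This applies to the functions $\psi$ with local forms
$$\sigma^e\ell(v)^e,\qquad\sigma^\beta\cos(\xi\cdot v),\qquad\sigma^\beta\sin(\xi\cdot v)\qquad(\xi\in\Omega).$$
They are bounded by $1$ on $\mathbb B$. Hence the Taylor coefficients of $1/\det(\mathrm{Id}+tA_\psi)$ of order at most $r+1$ are bounded. The corresponding coefficients of (2.1) are therefore at most $C\epsilon\sigma^r$ in absolute value.

Up to sign, these coefficients include the numbers (3.3), (3.4) and (3.5), multiplied respectively by
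$$\sigma^{|\alpha|},\qquad \sigma^{e(i+1)+|\alpha|},\qquad \sigma^{\beta+|\alpha|}.$$
Each multiplier is at least $\sigma^r$. So all those numbers are at most $C\epsilon$ in absolute value, and Lemma 3 gives $\epsilon\ge\kappa/C$.

By Lemma 2 and the pigeonhole principle, one fixed test pair $(g,f)$ satisfies
$$\operatorname{Prob}_{x,U}\{\Gamma<\infty,\ |\Delta(g,f)|\ge c\sigma^r\}\ge c. \tag{3.8}$$

*Step 3: thinning.* Given $U$, let $\omega_1,\dots,\omega_m$ be independent Bernoulli variables with means $g(U_i)/2\in[\frac14,\frac34]$. If $\omega_i=1$, put $x_i=U_i$. Otherwise, draw $x_i$ independently from $g$ conditioned on $X\setminus X_0$. Put $y_i=f(x_i)$. Since $U_i$ has density $2$ on $X_0$, this produces an independent sample $\mathbf z$ from the test measure. It is independent of $x$.

Regard $\omega$ as a function on the atoms of $\mu$, and put $Z=\Delta(\omega,f)$. Points outside $X_0$ get no weight in (1.2), and $0\le\det A_\omega\le1$. Lemma 1 therefore gives
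$$|f_{\mathbf z}(x)-f(x)|\ge|Z|,\qquad\mathbb E(Z\mid x,U)=2^{-\dim V}\Delta(g,f).$$

A polynomial $Z$ of degree at most $d$ in independent Bernoulli variables with means in $[\frac14,\frac34]$ satisfies $\mathbb EZ^4\le36^d(\mathbb EZ^2)^2$ [10, Theorem 10.21]. The Paley–Zygmund inequality for $Z^2$ then gives
$$\operatorname{Prob}\{|Z|\ge\tfrac12|\mathbb EZ|\}\ge\tfrac9{16}\,36^{-d}.$$
Apply this conditionally on $(x,U)$ and use (3.8). We obtain
$$\operatorname{Prob}_{x,\mathbf z}\{|f_{\mathbf z}(x)-f(x)|\ge c_2\sigma^r\}\ge c_2 .$$
By Fubini's theorem, with probability at least $c_2/2$ over $\mathbf z$, the inequality holds on a subset of $S_e$ of volume at least $c_2|S_e|/2$. Since $g\ge\frac12$, the theorem follows. □

## 4. Bounding the MLS error for small spaces

Constants may now depend on $n,s,\beta,M$. Fix an integer $b\ge3$, and restrict $\sigma$ to the values $b^{-j}$, $j\ge1$. Put
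$$Q=[-1,1]^n,\qquad Q_x=\{v\in Q:x+\sigma v\in X\}.$$
The box $Q_x$ contains at least one of the $2^n$ unit subcubes of $Q$ with a vertex at $0$.

Call weights $w=w_{x,\sigma}:Q\to\mathbb R$ *admissible* if they are jointly Borel and $c\le w\le C$ for positive constants independent of $x$ and $\sigma$. The cubes $b^jX$ are disjoint. Hence admissible weights define a single weight function of range $\sqrt n$ by
$$\Phi(x/\sigma,\ x/\sigma+v)=C^{-1}w_{x,\sigma}(v)\mathbf 1_Q(v),$$
with $\Phi(t,t+v)=\mathbf 1_Q(v)$ when $t\notin\bigcup_jb^jX$.

In our examples, $\mathcal H_x$ has a basis $\psi=(\psi_1,\dots,\psi_d)$, Borel in $x$, such that uniformly in $x$ and $\sigma$,
$$\|\psi_i\|_{C^1(Q)}\le C,\qquad\sup_{Q_x}|\mathbf a\cdot\psi|\ge c|\mathbf a|\quad(\mathbf a\in\mathbb R^d). \tag{4.1}$$
The space $\mathcal H_{k,q}$ is invariant under translations and dilations, so its monomials form such a basis.

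**Proposition 1.** *Assume (4.1), admissible weights and $\rho\in\mathcal P(s,0)$. If $N=m\sigma^n\ge C\log(2/(\delta\sigma))$, then with confidence $1-\delta$,*
$$\|f_{\mathbf z}-f_{\mathcal H}\|_{L^2_{\rho_X}}\le C\sqrt{\log(4/\delta)/N}.$$

**Proof.** Partition $X$ into cubes of side $\sigma/J$. By (4.1), $|\mathbf a\cdot\psi|\ge c|\mathbf a|/2$ on some subcube of $Q_x$ of fixed size. For a large constant $J$, this subcube contains a rescaled cell of the partition. Thus the Gram matrix $\int_{Q_x}w(v)\,g(x+\sigma v)\,\psi\psi^Tdv$ has least eigenvalue at least $c$. In particular, $f_{\mathcal H,\sigma,x}$ is uniformly bounded on $x+\sigma Q_x$.

By Chernoff's inequality, every cell contains at least $N/(2MJ^n)$ sample points, except with probability at most
$$(J/\sigma)^n\exp\big(-N/(8MJ^n)\big)\le\delta/2.$$
On this event the empirical Gram matrices, normalized by $N$, also have least eigenvalue at least $c$ for all $x$. The normal equations then give
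$$|f_{\mathbf z}(x)-f_{\mathcal H}(x)|\le C\Big|\frac1m\sum_{i=1}^m\xi_i(x)\Big|,$$
where
$$\xi_i(x)=\sigma^{-n}\Phi\Big(\frac x\sigma,\frac{x_i}\sigma\Big)\big(y_i-f_{\mathcal H,\sigma,x}(x_i)\big)\,\psi\Big(\frac{x_i-x}\sigma\Big).$$

The $\xi_i$ are independent, centered elements of $L^2_{\rho_X}(X;\mathbb R^d)$ with norm at most $B=C\sigma^{-n/2}$. For such Hilbert space valued variables,
$$\operatorname{Prob}\Big\{\Big\|\sum_i\xi_i\Big\|\ge t\Big\}\le2\exp\big(-t^2/(2mB^2)\big)$$
by [12, Theorem 3.5]. Take $t=B\sqrt{2m\log(4/\delta)}$. □

We turn to the approximation error. Write $\Pi_j^0=\{p\in\Pi_j:p(0)=0\}$.

**Lemma 4.** *For $q\ge k$ there are admissible weights such that the orthogonal projection $P$ of $L^2(Q_x,w\,dv)$ onto $\mathcal H_{k,q}$ maps $\Pi_j^0$ into itself for every $j\le q$. When $Q_x=Q$, this also holds for $j=q+1$.*

**Proof.** We first use a measure supported on a cone. Let $\Xi$ be uniform on $\{1\}\times[0,1]^{n-1}$. Independently, let $T$ be uniform on $[\frac12,1]$ with probability $\vartheta$, and uniform on $[-1,-\frac12]$ otherwise. For $\vartheta>0$, the vector $T\Xi$ has a density $w_0\le2^n$ supported in $Q$, and $w_0$ is bounded below on some ball $B_0$. Note that $\ell(T\Xi)=T$.

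Let
$$\mathcal N_j=\{p\in\Pi_j:\mathbb E\,p(t\Xi)=0\text{ for all }t\in\mathbb R\}.$$
This space lies in $\Pi_j^0$, and it is orthogonal in $L^2(w_0)$ to every polynomial in $\ell$. Subtracting $\mathbb E\,p(\ell(v)\Xi)$ from $p(v)$ shows that
$$\Pi_j^0=\operatorname{span}\{\ell,\dots,\ell^j\}\oplus\mathcal N_j,\qquad\mathcal H_{k,q}=\operatorname{span}\{1,\ell,\dots,\ell^q\}\oplus\mathcal N_k .$$
Hence the projection for $w_0$ maps $\mathcal N_j$ into $\mathcal N_{\min\{j,k\}}$ and fixes $\ell,\dots,\ell^q$. It therefore preserves $\Pi_j^0$ for $j\le q$.

The projection of $\ell^{q+1}$ is $\ell^{q+1}-\pi_{q+1}(\ell)$, where $\pi_{q+1}$ is the monic orthogonal polynomial of degree $q+1$ for the law of $T$. The smallest zero of $\pi_{q+1}$ is continuous in $\vartheta$, negative at $\vartheta=0$ and positive at $\vartheta=1$. So $\pi_{q+1}(0)=0$ for some $\vartheta^*\in(0,1)$. For this value, $\Pi^0_{q+1}$ is preserved too.

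If $Q_x=Q$, take $\vartheta=\vartheta^*$. Otherwise take $\vartheta=1$, so that $w_0$ is supported in $[0,1]^n$, and reflect coordinates to move its support into $Q_x$. Reflections preserve $\mathcal H_{k,q}$ and $\Pi_j^0$. Only finitely many pairs $(w_0,B_0)$ occur.

It remains to make the weight positive on all of $Q$. Define $p_x\in\Pi_{2q+1}$ by
$$\int_{B_0}p_x\,p\,dv=\int_{Q_x}p\,dv\qquad\text{for all }p\in\Pi_{2q+1}.$$
The polynomials $p_x$ are uniformly bounded on $B_0$. For a small constant $\epsilon>0$, the weights
$$w=w_0+\epsilon(\mathbf 1_Q-p_x\mathbf 1_{B_0})$$
satisfy $\epsilon\le w\le C$ on $Q$. On $Q_x$ they have the same moments as $w_0$ up to degree $2q+1$. They therefore give the same projection on $\Pi_{q+1}$. □

**Proposition 2.** *Let $q\in\{r-1,r\}$ with $q\ge k$, let $\mathcal H=\mathcal H_{k,q}$, and use the weights of Lemma 4. For $\rho\in\mathcal P(s,\beta)$ we have $|f_{\mathcal H}(x)-f_\rho(x)|\le C\sigma^{q+1}$ for all $x\in X$. When $Q_x=Q$, the error is at most $C\sigma^s$.*

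**Proof.** Put $q'=r$ if $Q_x=Q$, and $q'=q$ otherwise. Then $P$ preserves $\Pi_j^0$ for $j\le q'$. Moreover $q'+1\le s$ and $q'-k\le\beta$.

Let $F$ be the local form of $f_\rho$ minus its Taylor polynomial of degree $k$ at $0$. Let $G(v)=g(x+\sigma v)/g(x)$. Since $\Pi_k\subset\mathcal H$, we have $f_{\mathcal H}(x)-f_\rho(x)=h(0)$, where $h\in\mathcal H$ solves $P(G(F-h))=0$. Taylor's formula gives, uniformly on $Q_x$,
$$F=\sum_{k<j\le q'}\sigma^jF_j+O(\sigma^{q'+1}),\qquad G=\sum_{0\le i<q'-k}\sigma^iG_i+O(\sigma^{q'-k}).$$
Here $F_j$ and $G_i$ are homogeneous polynomials of degrees $j$ and $i$ with bounded coefficients, and $G_0=1$. Both sums are empty if $q'=k$.

For $k<j\le q'$ define recursively
$$H_j=P\Big(F_j+\sum_{i=1}^{j-k-1}G_i\,(F_{j-i}-H_{j-i})\Big).$$
By induction, $H_j\in\Pi_j^0$ and its coefficients are bounded. Put $H=\sum_j\sigma^jH_j$. Then $H\in\mathcal H$ and $H(0)=0$.

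The recursion says that $P$ annihilates the coefficient of $\sigma^j$ in $G(F-H)$ for every $j\le q'$. Thus, in $L^2(Q_x,w\,dv)$,
$$P(G(h-H))=P(G(F-H))=O(\sigma^{q'+1}).$$
Take the inner product with $h-H$ and use $G\ge M^{-2}$. This gives $\|h-H\|\le C\sigma^{q'+1}$. By equivalence of norms on $\mathcal H$,
$$|h(0)|=|(h-H)(0)|\le C\sigma^{q'+1}.\qquad\square$$

For the uniform distribution, a single function of Weierstrass type can replace all the higher monomials.

**Proposition 3.** *Let $s\ge2$, let $b$ be sufficiently large, and put*
$$\varphi(t)=\sum_{i\ge0}b^{-3i/2}\cos(2\pi s\,b^it),\qquad\mathcal H=\operatorname{span}\{1,\ell,\varphi\circ\ell\}\subset C^1(X).$$
*Then $\mathcal H$ satisfies (4.1) and the norming condition with $\zeta=\frac32$. There are admissible weights such that $\sup_X|f_{\mathcal H}-f_\rho|\le C\sigma^s$ for all $\rho\in\mathcal P(s,0)$ with uniform marginal.*

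**Proof.** Let $\sigma=b^{-j}$, and consider the series for $\sigma^{-3/2}\varphi(\ell(x)+\sigma t)$ on $|t|\le1$. A term with $i>j$ has $C^1$ norm at most $2\pi s\,b^{-(i-j)/2}$. A term with $i<j$ has second derivative at most $(2\pi s)^2b^{-(j-i)/2}$. After adding an affine function and possibly changing sign, we obtain a basis $1,\ell,\chi$ of $\mathcal H_x$ with
$$\chi=\tfrac12+\cos(2\pi s\ell+\gamma)+\epsilon(\ell),\qquad|\gamma|\le\tfrac\pi2,\qquad\|\epsilon\|_{C^1[-1,1]}\le C_s\,b^{-1/2}.$$

On the first coordinate axis, $Q_x$ contains three points with spacing $1/(2s)$ at which the cosine equals $1,-1,1$. For large $b$, taking second and first differences at these points proves (4.1). The same differences bound the coefficients of any $h\in\mathcal H$ in the basis $1,\ell,\varphi\circ\ell$ by $C\sigma^{-3/2}$ times the largest of the three values of $|h|$. This gives the norming condition. For a general radius, use the largest $b^{-j}$ below it.

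We now construct admissible weights such that
$$\int_{Q_x}w\,\chi\,p\,dv=p(0)\qquad\text{for all }p\in\mathcal E:=\Pi_r+\mathbb R\chi. \tag{4.2}$$

First take $\epsilon=0$, and fix $\gamma$ and the box $Q_x$. As $w$ ranges over the positive continuous functions on $Q$, the left sides of (4.2) form a convex cone in the dual of $\mathcal E$. This cone is open. Indeed, replacing $w$ by $w+\chi p'$, with $p'\in\mathcal E$ small, adds the positive definite form $\int_{Q_x}\chi^2p'p\,dv$.

Suppose that evaluation at $0$ lies outside the cone. Separation gives a nonzero $p\in\mathcal E$ with $\chi p\ge0$ on $Q_x$ and $p(0)\le0$. The function $\chi$ changes sign across at least $s$ parallel hyperplanes meeting the interior of $Q_x$. On these sections both $p$ and $\chi$ vanish, and hence so does the polynomial part of $p$. That part has degree less than $s$, so it is zero. Thus $p$ is a positive multiple of $\chi$, which contradicts $\chi(0)\ge\frac12$. So (4.2) has a positive solution.

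Now change $\gamma$ and the box slightly, and let $\epsilon$ be small. The same $w$ solves (4.2) up to a small error. A correction $\chi p'$, with $p'$ small and continuous in the data, removes this error and preserves positivity. The phases $|\gamma|\le\pi/2$ and the boxes in $Q$ containing a unit cube with vertex $0$ form a compact set. A finite cover of it gives admissible weights satisfying (4.2) for all $x$ and $\sigma$, once $b$ is large enough.

Finally, let $F$ and $h$ be the local forms of $f_\rho$ and $f_{\mathcal H,\sigma,x}$. We have $\chi\in\mathcal H_x\subset\mathcal E$ and $g=1$. Hence (4.2), the normal equation and Taylor's formula give
$$h(0)=\int_{Q_x}w\chi h\,dv=\int_{Q_x}w\chi F\,dv=F(0)+O(\sigma^s).\qquad\square$$

## 5. Total error and discussion

Theorem 4 shows that $\sigma$ cannot be large. A standard two-point argument (see [15]) shows that it cannot be small.

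**Lemma 5.** *For every scheme (1.2) with a weight function of range $R$, there is $\rho\in\mathcal P(s,\beta)$, with uniform marginal and constant $f_\rho$, such that*
$$\operatorname{Prob}\Big\{\int_{S_2}(f_{\mathbf z}-f_\rho)^2\,d\rho_X\ge c\min\{1,N^{-1}\}\Big\}\ge\frac18 .$$
*Here $c>0$ depends only on $n$ and $R$.*

**Proof.** Put $t=\frac14\min\{1,((2R)^nN)^{-1/2}\}$. Under $\rho_\pm$, let the input be uniform, and let $y\in\{-1,1\}$ be independent of it with mean $\pm t$.

The value $f_{\mathbf z}(x)$ depends only on the pairs with $|x_i-x|\le R\sigma$. The Kullback–Leibler divergence between the two laws of these data is at most
$$m(2R\sigma)^n\,t\log\frac{1+t}{1-t}\le4(2R)^nNt^2\le\frac14 .$$
By Pinsker's inequality,
$$\operatorname{Prob}_+\{f_{\mathbf z}(x)\le0\}+\operatorname{Prob}_-\{f_{\mathbf z}(x)>0\}\ge\tfrac12.$$
Now take $x$ uniform on $S_2$. For one of the two signs, $|f_{\mathbf z}(x)-f_\rho(x)|\ge t$ with joint probability at least $\frac14$. With probability at least $\frac18$ over $\mathbf z$, this inequality then holds on at least one eighth of $S_2$. □

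**Proof of Theorem 1.** If $s=1$, then $D_1=D_2=1$ and there is nothing to prove. Otherwise, take $(e,a)=(1,s-\frac12)$ for part (a) and $(e,a)=(2,s-1)$ for part (b). In both cases $|S_e|\sigma^{2r}\ge c\sigma^{2a}$.

If $N\ge N_0$ and $\sigma\ge m^{-1/(2a+n)}$, then $\sigma^a\ge\varepsilon_m(a)$, and Theorem 4 applies. In the remaining cases, either $N<N_0$ or $N<\varepsilon_m(a)^{-2}$, and Lemma 5 applies. □

**Proof of Theorems 2 and 3.** Take $a=s-\frac12$ for Theorem 2(b), and $a=s$ otherwise. Propositions 2 and 3 give
$$\|f_{\mathcal H}-f_\rho\|_{L^2_{\rho_X}}\le C\sigma^a.$$
For Theorem 2(b), this uses the fact that $\{x:Q_x\ne Q\}$ has $\rho_X$-measure at most $2nM\sigma$, so that the squared error is at most $C(\sigma\cdot\sigma^{2s-2}+\sigma^{2s})$.

Choose $\sigma=b^{-j}$ with $\sigma\le m^{-1/(2a+n)}<b\sigma$. Then $\sigma^a$ and $N^{-1/2}$ are both $O(\varepsilon_m(a))$. The condition of Proposition 1 holds for $m\ge m_0(\delta)$. Adding the two errors completes the proof. □

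**Proof of Corollary 1.** Part (a) follows from Theorems 1(a) and 2(a) and formula (1.3).

For part (b), apply Theorems 1(a) and 2(b) with smoothness $d+1$. Then $k=0$ and $D_1=d+1$. The regression functions in the lower bound are polynomials of degree at most $d$, so the corresponding measures belong to $\mathcal P(s,\beta)$ for every $s\ge d+1$. □

These results set limits on both total error bounds of [17], for weights of finite range and $\sigma\to0$. For the one-dimensional spaces of [17, Theorem 2], no choice of basis function improves on $m^{-3/(2n+6)}$ over our classes, however smooth the problem is. Constants attain this rate when $s\ge2$ and $\beta\ge1$. The rates $m^{\varepsilon-1/4}$, with $\varepsilon$ arbitrarily small, were obtained in [17, Theorem 1] for $f_\rho\in\mathcal H$. They cannot extend even to polynomial regression functions when $n>2\dim\mathcal H+1$.

Saturation also occurs away from the boundary. Theorem 1(b), with $s=2d+1$ and $\beta\ge2d$, shows that a $d$-dimensional space has order at most $2d$ on an interior cube. For constants this is the familiar second-order limit of nonnegative kernels.

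Several questions are not settled here. The distribution in Theorem 1 may depend on $m$. The lower bound does not cover weights of infinite range, such as the Gaussian, or windows that shrink near the boundary in violation of (1.1). Our optimal weights are anisotropic, and radial weights may require larger spaces. We also do not know whether $D_2$ is the exact threshold for the interior error.
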